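# A note on the exact range of marginal bandwidths for a two-stage estimator of the conditional copula

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-stage kernel estimator of a conditional copula uses a bandwidth $g$ for the margins and a bandwidth $h$ for the copula. When $h\asymp n^{-1/5}$, its known limit theory requires $g\asymp h$. This note determines how far that requirement can be relaxed, for $n^{-1+\delta}\le g\le n^{-\delta}$. Under the usual first-order smoothness of the copula, it cannot be relaxed at all: for any other $g$, there is an i.i.d. model in which the normalized error diverges along a subsequence. Suppose next that the margins are smooth, the mixing coefficients decay faster than every power, and the copula has a $\gamma$-Hölder gradient in a weighted sense. With $g\asymp n^{-\sigma}$, the estimator is then guaranteed to be equivalent to its version with known margins if and only if $(1-\gamma)/(5+5\gamma)<\sigma<(1+5\gamma)/(5+5\gamma)$. When $\gamma=1$ and the copula is twice continuously differentiable, a bias of order $1/(ng)$ is computed in the interior of the unit square. It vanishes identically only for the independence copula.

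**Keywords** α-mixing processes · bandwidth · conditional copula · lower bound · pseudo-observations

## 1 Introduction

The dependence between $Y_1$ and $Y_2$ at a value $x$ of a real covariate $X$ is described by the conditional copula of [10]. If the conditional margins $F_{1x},F_{2x}$ are continuous and $U_j=F_{jX}(Y_j)$, this copula is
$$C_x(u_1,u_2)=\mathbb P(U_1\le u_1,U_2\le u_2\mid X=x).$$
The estimator of [4] considered here has two stages. The $U_j$ are estimated with a bandwidth $g$, and the resulting pseudo-observations are smoothed with a bandwidth $h$.

Weak convergence was proved by [13] for i.i.d. data and by Bouezmarni, Camirand Lemyre and Quessy [1] under strong mixing. The limit is the one that known margins would give. Proposition 3 of [1] requires
$$h/g=O(1),\qquad ng^5=O(1),\tag{1}$$
and [13] has conditions of the same kind. At the optimal order $h\asymp n^{-1/5}$, they force $g\asymp h$.

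Wider sufficient conditions are known when $C_x$ does not depend on $x$ and the second stage is an unweighted empirical copula. For i.i.d. data and smooth copulas, [11] allow bandwidths roughly between $n^{-1/3}$ and $n^{-1/8}$, on compact subsets of $(0,1)^2$. They also smooth the margins in $y$, and explain why their Donsker class argument does not cover the unsmoothed margins used here. Under an equicontinuity assumption, [8] show that second derivatives of the copula compensate for slowly converging margins. The trade-off studied below is of that type. Neither paper gives necessary conditions.

This note proves three things, for a common marginal bandwidth in the range $n^{-1+\delta}\le g\le n^{-\delta}$.

- If $h\asymp n^{-1/5}$, both conditions in (1) are necessary under the assumptions of [1], even for i.i.d. data.
- With smooth margins and faster than polynomial mixing, the exact range of exponents of $g$ is found for each Hölder class of copulas. For $h\asymp n^{-1/5}$, it widens from the single exponent $1/5$ to the interval $(0,3/5)$.
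- In that setting, for twice differentiable copulas other than independence, the exact condition in the interior of the square is $ng^2/h\to\infty$.

The counterexamples are i.i.d., so they apply under any mixing assumption. The positive results are not claimed under the weaker mixing rate $O(r^{-a})$, $a>6$, of [1].

Section 2 treats the range of bandwidths and Section 3 the critical bandwidth. Section 4 applies the results to the autoregression simulated in [1]. The Appendix lists the assumptions and proves the lemmas.

## 2 Investigation of the range of marginal bandwidths

### 2.1 Description of the estimator

Let $(Y_{1i},Y_{2i},X_i)$, $1\le i\le n$, be observed from a stationary process, and let $f$ be the density of $X$. The kernel $K$ is a symmetric density supported on $[-1,1]$ whose derivative is Lipschitz on $\mathbb R$. Put $\mathfrak u_1=\int t^2K(t)\,dt$ and $\mathfrak u_2=\int K^2$. Throughout, for some $\delta>0$,
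$$n^{-1+\delta}\le g,h\le n^{-\delta},\qquad nh^5=O(1).\tag{2}$$
Write $N=nh$ and $k=ng$. Note that $h^2=O(N^{-1/2})$.

With $t_i=(X_i-z)/g$, $\mathbf t_i=(1,t_i)^\top$ and $\mathbf e=(1,0)^\top$, the local linear estimator of $F_{jz}$ is
$$\widehat F_{jz}(y)=\frac1k\sum_{i=1}^n\mathbf e^\top M(z)^{-1}\mathbf t_iK(t_i)\,\mathbb I(Y_{ji}\le y),\qquad M(z)=\frac1k\sum_{i=1}^nK(t_i)\mathbf t_i\mathbf t_i^\top .$$
The pseudo-observations are $\widehat U_{ji}=\widehat F_{jX_i}(Y_{ji})$. Let $\kappa(X_i)/N$ be the local linear weights at $x$ with bandwidth $h$, and set
$$G(\mathbf s)=\frac1N\sum_{i=1}^n\kappa(X_i)\,\mathbb I(\widehat U_{1i}\le s_1,\widehat U_{2i}\le s_2),\qquad \widetilde C(\mathbf u)=G\{G_1^{-1}(u_1),G_2^{-1}(u_2)\}.$$
Here $G_j^{-1}$ is the left-continuous inverse of the $j$th margin of $G$. Replacing $\widehat U_{ji}$ by $U_{ji}$ defines $G^\circ$ and the *oracle estimator* $C^\circ$. The *oracle property* is
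$$\sqrt N\,\sup_{[0,1]^2}|\widetilde C-C^\circ|\to0\quad\text{in probability}.\tag{3}$$
Proposition 3 of [1] is obtained by combining (3) with the weak convergence of $\sqrt N(C^\circ-C_x)$ to a Gaussian process $\widetilde{\mathbb C}_x$.

### 2.2 Necessary and sufficient conditions

**Proposition 1** *Suppose that (2) holds and that $\lambda_n=\sqrt{h/g}+g\sqrt{nh^3}$ is unbounded. There is an i.i.d. model satisfying the model assumptions of Proposition 3 of [1] in which, along a subsequence,*
$$\sqrt N\,(\widetilde C-C_x)(\tfrac12,\tfrac12)\to+\infty\quad\text{in probability}.$$

If $h\asymp n^{-1/5}$, then $\lambda_n$ is bounded exactly when (1) holds. Any improvement of (1) therefore needs further assumptions. The next result shows what additional smoothness yields.

**Proposition 2** *Let $0<\gamma\le1$, $h\asymp n^{-\tau}$ and $g\asymp n^{-\sigma}$, with $1/5\le\tau<1$ and $0<\sigma<1$. Property (3) holds for every process satisfying Assumptions $\mathcal H_1$–$\mathcal H_3$ and $\mathcal C_\gamma$ if and only if*
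$$\frac{1-\tau}{2(1+\gamma)}-\tau<\sigma<\frac{\tau+\gamma}{1+\gamma}.\tag{4}$$
*If (4) fails, there are an i.i.d. process in this class and $c>0$ such that $\sqrt N(\widetilde C-C^\circ)(\frac12,\frac12)\ge c$ with probability tending to one.*

In the latter case, the two normalized estimators cannot have the same limit law.

### 2.3 A representation of the estimator

Take $x=0$ in all proofs. An event is *very likely* if its complement has probability $O(n^{-p})$ for every $p$. Write $\xi\prec a$, or $\xi=O_\prec(a)$, if for every $\epsilon>0$ it is very likely that $|\xi|\le n^\epsilon a$ for all values of the parameters simultaneously. A quantity is *negligible* if it is $O_\prec(n^{-c}N^{-1/2})$ for some $c>0$. The symbol $\lesssim$ hides constants. Pathwise statements are made on very likely events. Put
$$\langle v\rangle=v(1-v),\qquad \rho(v)=\sqrt{v/k}+1/k+g^2v,$$
$$r=k^{-1/2}+gh,\qquad r'=n^{-1/2}+1/k.$$

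Let $A_j(z,v)$ be the pseudo-observation that an additional point with $X=z$ and $U_j=v$ would receive if it were added to the sample. Define
$$Q_j(z,s)=\mathrm{Leb}\{v\in[0,1]:A_j(z,v)\le s\},\qquad s\in\mathbb R,$$
and let $[s]$ be the point of $[0,1]$ nearest to $s$.

**Lemma 1** *Under $\mathcal H_1$–$\mathcal H_3$, for $|z|,|z'|\le h$,*
$$Q_j(z,s)-[s]\prec\rho(1),\qquad Q_j(z,s)-Q_j(z,s')\prec|s-s'|+1/k,$$
$$Q_j(z,s)-Q_j(z',s)\prec\min(1,|z-z'|/g)\,\rho(\langle Q_j(z,s)\rangle)+r'.$$

Let $\omega(dz)=h^{-1}\kappa(z)f(z)\,dz$. Section B.1 shows that $\omega(dz)=\{1+o(1)\}h^{-1}K(z/h)\,dz$. Let $\bar Q_j(s)$ be the mean of $Q_j(\cdot,s)$ under $\omega/\omega(\mathbb R)$, and put $\Delta_j(z)=Q_j(z,s_j)-\bar Q_j(s_j)$, so that $\int\Delta_j\,d\omega=0$. Bold letters denote pairs.

By concavity, some $z\in[-h,h]$ has $\langle Q_j(z,s_j)\rangle\le\langle\bar Q_j(s_j)\rangle$. Lemma 1 then gives
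$$\Delta_j\prec r\,\langle\bar Q_j(s_j)\rangle^{1/2}+r'.\tag{5}$$
Finally, with $\eta=n^{-10}$, set
$$R(\mathbf s)=\int\big[C_z\{\mathbf Q(z,\mathbf s)\}-C_z\{\bar{\mathbf Q}(\mathbf s)\}\big]\,\omega(dz),$$
$$T_j(s)=\int\{Q_j(z,s+4\eta)-Q_j(z,s-4\eta)\}\,\omega(dz).$$
The term $T_j$ accounts for near ties among pseudo-observations. By Lemma 1, $T_j\prec1/k$.

**Lemma 2** *Under $\mathcal H_1$–$\mathcal H_3$, uniformly in $\mathbf u\in(0,1]^2$ and with $s_j=G_j^{-1}(u_j)$,*
$$|\widetilde C(\mathbf u)-C^\circ(\mathbf u)-R(\mathbf s)|+\sum_{j=1}^2|G_j^\circ\{\bar Q_j(s_j)\}-u_j|\lesssim T_1(s_1)+T_2(s_2)+\text{a negligible term}.$$

No smoothness of the copula is used in Lemma 2, so it serves for both the lower and the upper bounds.

### 2.4 Proof of Proposition 1

Let $\varpi,\varpi_0:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\varpi(0)=0$. Put $\Omega(t)=\int_0^t\varpi$. Define $\mu$ by $\mu(0)=0$ and $\mu'(z)=\int_0^{|z|}\varpi_0$. Fix a smooth $\vartheta$ with $\vartheta(0)=\vartheta(1)=0$, $|\vartheta'|\le1$ and $\vartheta=1/8$ on $[1/4,3/4]$.

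Consider i.i.d. data with $X$ uniform on $[-1,1]$, margins
$$F_{1z}(y)=y+\mu(z)\langle y\rangle,\qquad F_{2z}(y)=y\qquad(0\le y\le1),$$
and copula
$$C_z(u_1,u_2)=u_1u_2+\{\Omega(|u_1-\tfrac12|)-\Omega(\tfrac12)\}\,\vartheta(u_2).\tag{6}$$
This function has the right boundary values and a nonnegative density. It is continuously differentiable on $[0,1]^2$ and does not depend on $z$. The model satisfies $\mathcal H_1$–$\mathcal H_3$. If $\varpi_0(0)=0$, then $\mu''$ is continuous, and the model also satisfies the assumptions of [1] recalled in Appendix A.

**Lemma 3** *In this model, let $\varpi(t)\ge t^\gamma$ for some $\gamma<1$. Suppose that one of the following holds along a subsequence:*

*(a) $g/h\to0$ and $\varpi_0=0$; put $r_0=k^{-1/2}$.*

*(b) $\varpi_0(1/n)\ge1/\log n$, and $r_0=gh\,\varpi_0(1/n)$ satisfies $\sqrt Nr_0\to\infty$.*

*Then for some $c>0$, with probability tending to one along the subsequence,*
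$$(\widetilde C-C^\circ)(\tfrac12,\tfrac12)\ge\Omega(cr_0)/10-o(N^{-1/2}).$$

Pass to a subsequence on which $\lambda_n\to\infty$ and the same summand of $\lambda_n$ is always the larger. Choose $\varpi(t)\ge\sqrt t$ tending to zero so slowly that eventually $\varpi(1/n)\ge\lambda_n^{-1/4}+1/\log n$ on this subsequence.

If the first summand is the larger, use (a). Otherwise use (b) with $\varpi_0=\varpi$. In both cases $\sqrt Nr_0\ge\lambda_n^{3/4}/2$, so
$$\sqrt N\,\Omega(cr_0)\ge\sqrt N\,(cr_0-1/n)\,\varpi(1/n)\gtrsim\lambda_n^{1/2}\to\infty.$$

It remains to control $C^\circ$. Every bivariate distribution function $H$ satisfies
$$|H(\mathbf q)-H(\mathbf q')|\le\sum_j|H_j(q_j)-H_j(q_j')|.\tag{7}$$
Given the covariates, the pairs $\mathbf U_i$ are i.i.d. with law $C_x$. Chebyshev's inequality and (7) therefore give $(C^\circ-C_x)(\frac12,\frac12)=O_{\mathbb P}(N^{-1/2})$. ∎

### 2.5 Proof of Proposition 2

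*Sufficiency.* If some $\bar Q_j$ equals $0$ or $1$, then $Q_j=\bar Q_j$ holds $\omega$-almost everywhere, and $R=0$.

Otherwise, replace $\Delta_j$ by $0$ in each coordinate for which $r\langle\bar Q_j\rangle^{1/2}<r'$. By (5) and (7), this changes $R$ by $O_\prec(r')$. The remaining coordinates satisfy $\Delta_j/\langle\bar Q_j\rangle^{1/2}\prec r$. Apply $\mathcal C_\gamma$ at $\bar{\mathbf Q}$. The linear term integrates to zero, so $R\prec r^{1+\gamma}+hr+r'$. Since $1/k\le r^2$ and $n^{-1/2}$ is negligible, Lemma 2 gives, for all bandwidths satisfying (2),
$$\sup_{[0,1]^2}|\widetilde C-C^\circ|\prec r^{1+\gamma}+hr+n^{-c}N^{-1/2}.\tag{8}$$
Condition (4) says exactly that $r^{1+\gamma}$ is negligible. Then $r^2$ is negligible, and so is $hr\lesssim N^{-1/4}r$.

*Necessity.* For $\gamma<1$, take $\varpi(t)=t^\gamma$ in (6), so that $\mathcal C_\gamma$ holds. If the right inequality in (4) fails, apply Lemma 3(a). If the left one fails, apply Lemma 3(b) with $\varpi_0=1$. In each case $\sqrt Nr_0^{1+\gamma}$ is bounded away from zero.

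For $\gamma=1$, the left inequality in (4) always holds. If the right one fails, then $\sqrt N/k$ is bounded away from zero. Proposition 3 below, applied to the model of Section 4 with $\theta=0$ and $\varrho<0$, gives the conclusion. ∎

## 3 Investigation of the critical bandwidth

### 3.1 A second-order bias

Denote partial derivatives of a copula by bracketed superscripts, and define
$$\mathcal BC=\tfrac12\langle u_1\rangle C^{[11]}+\tfrac12\langle u_2\rangle C^{[22]}+(C-u_1u_2)\,C^{[12]}.$$
Equivalently, $\mathcal BC=\frac12\operatorname{tr}(\Sigma\nabla^2C)$, where $\Sigma(\mathbf u)$ is the covariance matrix of $(\mathbb I(U_1\le u_1),\mathbb I(U_2\le u_2))$ under $C$.

**Proposition 3** *Under (2), $\mathcal H_1$–$\mathcal H_3$, $\mathcal C_1$ and $\mathcal D$, uniformly on compact subsets of $(0,1)^2$,*
$$\widetilde C-C^\circ=\frac{\mathfrak u_2}{f(x)\,ng}\,\mathcal BC_x+o_{\mathbb P}\Big(\frac1{\sqrt{nh}}+\frac1{ng}\Big).$$

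Biases of order $1/(ng)$ are familiar for smooth nonlinear functionals of kernel estimators [2]. The first two terms of $\mathcal BC$ also occur in the bias of the Bernstein copula estimator [6]. The third term arises because both margins are estimated from the same observations. It cancels the other two throughout the square only under independence.

**Proposition 4** *Under $\mathcal C_1$ and $\mathcal D$, the function $\mathcal BC_x$ vanishes on $(0,1)^2$ if and only if $C_x(\mathbf u)=u_1u_2$.*

Thus, for each process covered by Proposition 3 whose $C_x$ is not the independence copula, $\sqrt N(\widetilde C-C^\circ)\to0$ in probability, locally uniformly on $(0,1)^2$, **if and only if $ng^2/h\to\infty$**. If $\sqrt{h/(ng^2)}\to\lambda<\infty$, the limit is the deterministic function $\lambda\mathfrak u_2\mathcal BC_x/f(x)$.

### 3.2 Proof of Proposition 3

Argue along subsequences. If $k>N^{0.55}$, then $1/k$ and the right side of (8) with $\gamma=1$ are negligible, which proves the claim. The other case rests on the following lemma.

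**Lemma 4** *Suppose that $\mathcal H_1$–$\mathcal H_3$ and $\mathcal D$ hold and that $k\le N^{0.55}$. In probability, uniformly for $\mathbf s$ in compact subsets of $(0,1)^2$,*
$$k\int\boldsymbol\Delta\boldsymbol\Delta^\top d\omega\to\frac{\mathfrak u_2}{f(0)}\Sigma(\mathbf s),\qquad \sqrt k\int\frac zh\,\boldsymbol\Delta\,\omega(dz)\to0,\qquad kT_j(s_j)\to0.$$

Lemmas 1 and 2 and the uniform consistency of $G_j^\circ$, which follows from (10) below, show that $\mathbf s$ and $\bar{\mathbf Q}(\mathbf s)$ both equal $\mathbf u+o_{\mathbb P}(1)$. By $\mathcal D$, with derivatives evaluated at $(0,\bar{\mathbf Q})$,
$$C_z(\bar{\mathbf Q}+\boldsymbol\Delta)-C_z(\bar{\mathbf Q})=\nabla C\cdot\boldsymbol\Delta+z\,\partial_z\nabla C\cdot\boldsymbol\Delta+\tfrac12\boldsymbol\Delta^\top\nabla^2C\,\boldsymbol\Delta+o(h^2+|\boldsymbol\Delta|^2).$$
Integrate against $\omega$. The first term vanishes. By Lemma 4, the second is $o_{\mathbb P}(hk^{-1/2})$ and the third gives the stated bias. Since $hk^{-1/2}\le h^2+1/k$ and $h^2\lesssim N^{-1/2}$, Lemma 2 and the last assertion of Lemma 4 complete the proof. ∎

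### 3.3 Proof of Proposition 4

Write $C=C_x$ and $\Gamma(u,v)=C(u,v)-uv$. Clearly $\Gamma=0$ implies $\mathcal BC=0$. The reflection $C\mapsto u-C(u,1-v)$ preserves the assumptions and changes the signs of $\Gamma$ and $\mathcal BC$. It is thus enough to show that $\mathcal BC<0$ somewhere if $\Gamma>0$ somewhere.

*Step 1: $\Gamma\le\lambda\sqrt{\langle u\rangle\langle v\rangle}$ for some $\lambda\in(0,1)$.* Let $p=u-C(u,v)$, $q=v-C(u,v)$ and $t=\langle u\rangle/(4\Lambda)$. By $\mathcal C_1$,
$$p+q\ge t+C(u+t,v)-2C(u,v)+C(u-t,v)\ge t-\frac{2\Lambda t^2}{\langle u\rangle}=\frac{\langle u\rangle}{8\Lambda}.$$
Likewise $p+q\ge\langle v\rangle/(8\Lambda)$.

By symmetry assume $p\ge q$, and put $a=\min(u,1-v)$. If $a\le3/4$, then $p\ge\langle a\rangle/(16\Lambda)\ge a/(64\Lambda)$. If $a>3/4$, the same bound holds because $p\ge u-v>1/2$. Since $\Gamma=(u-p)(1-v-p)-pq$, at points where $\Gamma>0$ one has
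$$\frac{\Gamma^2}{\langle u\rangle\langle v\rangle}\le\Big(1-\frac pu\Big)\Big(1-\frac p{1-v}\Big)\le1-\frac1{64\Lambda}=:\lambda^2.$$

*Step 2: a maximum principle.* Put $\epsilon=(1-\lambda)/6$, $\chi(u)=\langle u\rangle+\epsilon\langle u\rangle^{1/2}$ and $\phi=\chi^{1/(1+\lambda)}$. Treating $\langle u\rangle\le1/8$ and $\langle u\rangle>1/8$ separately, one checks that
$$-\langle u\rangle\chi''(u)=2\langle u\rangle+\frac{\epsilon}{4\langle u\rangle^{1/2}}>(1+\lambda)\chi(u).$$

By Step 1, $\Gamma/\{\phi(u)\phi(v)\}$ tends to zero at the boundary. It therefore has a positive interior maximum $b$. At the maximizer, $\nabla^2\Gamma\le b\nabla^2\{\phi(u)\phi(v)\}$ as quadratic forms. As $\Sigma$ is positive semidefinite,
$$\frac{\mathcal BC}{\Gamma}\le1+\frac12\sum_{t=u,v}\langle t\rangle\frac{\phi''(t)}{\phi(t)}+\Gamma\,\frac{\phi'(u)\phi'(v)}{\phi(u)\phi(v)}.$$
By Step 1, the last term is at most $\frac\lambda2\sum_{t=u,v}\langle t\rangle\{\phi'(t)/\phi(t)\}^2$. Moreover $\phi''/\phi+\lambda(\phi'/\phi)^2=\chi''/\{(1+\lambda)\chi\}$. Hence
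$$\frac{\mathcal BC}{\Gamma}\le1+\frac12\sum_{t=u,v}\frac{\langle t\rangle\chi''(t)}{(1+\lambda)\chi(t)}<0.\qquad∎$$

## 4 Behavior under a Gaussian autoregression

The simulations of [1] use the stationary model
$$(Y_{1t},Y_{2t},X_t)=\theta\,(Y_{1,t-1},Y_{2,t-1},X_{t-1})+\sqrt{1-\theta^2}\,\boldsymbol\varepsilon_t,\qquad|\theta|<1.$$
Take the $\boldsymbol\varepsilon_t$ i.i.d. normal with a nonsingular correlation matrix. The process is geometrically mixing [3], so $\mathcal H_1$ holds, and $\mathcal H_2$ is immediate. Assumption $\mathcal H_3$ holds because
$$\log p_{jz}(v)=b_j(z-x)\Phi^{-1}(v)-b_j^2(z-x)^2/2$$
for constants $b_j$. The conditional copula is the Normal copula whose parameter $\varrho$ is the partial correlation. It satisfies $\mathcal D$ and, as explained in Appendix A, $\mathcal C_1$.

At $(\frac12,\frac12)$, one has $C^{[11]}=C^{[22]}=-\varrho/\sqrt{1-\varrho^2}$, $C^{[12]}=1/\sqrt{1-\varrho^2}$ and $C-\frac14=\arcsin(\varrho)/(2\pi)$. Thus
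$$\mathcal BC_x(\tfrac12,\tfrac12)=\frac{(2/\pi)\arcsin\varrho-\varrho}{4\sqrt{1-\varrho^2}},$$
which has the sign opposite to that of $\varrho$.

Suppose that $\varrho\ne0$, that $nh^5$ has a positive limit, and that $g\asymp n^{-\sigma}$ with $0<\sigma<1$. Then $\sqrt N(\widetilde C-C_x)$ converges weakly to $\widetilde{\mathbb C}_x$ in $\ell^\infty([0,1]^2)$ if and only if $\sigma<3/5$. Condition (1) covers only $\sigma=1/5$.

## A Assumptions needed in Propositions 1–4

Below, $J$ is a compact interval with $x$ in its interior, and $\Lambda\ge1$ is a constant.

$\mathcal H_1$. The strong mixing coefficients satisfy $\alpha(\ell)=O(\ell^{-a})$ for every $a>0$.

$\mathcal H_2$. The density $f$ is continuous and positive on $J$. The pairs $(X_0,X_\ell)$, $\ell\ge1$, have uniformly bounded densities on $J^2$.

$\mathcal H_3$. Each $F_{jx}$ is continuous, and $F_{jz}(y)=\int_0^{F_{jx}(y)}p_{jz}(v)\,dv$ for $z\in J$, where $p_{jz}>0$ and $p_{jx}=1$. On $J$, the function $z\mapsto\partial_z\log p_{jz}(v)$ has supremum norm and Lipschitz constant at most $\Lambda|\log\langle v\rangle|$.

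$\mathcal C_\gamma$. The copula $C_x$ is differentiable on $(0,1)^2$. For $z\in J$, $\mathbf u\in(0,1)^2$, $\mathbf v\in[0,1]^2$ and $d=\sum_j|v_j-u_j|/\langle u_j\rangle^{1/2}$,
$$|C_z(\mathbf v)-C_z(\mathbf u)-\nabla C_x(\mathbf u)\cdot(\mathbf v-\mathbf u)|\le\Lambda(d^{1+\gamma}+|z-x|\,d).$$

$\mathcal D$. The map $(z,\mathbf u)\mapsto C_z(\mathbf u)$ is twice continuously differentiable on $J\times(0,1)^2$.

Assumption $\mathcal C_\gamma$ holds if $\nabla C_z(\mathbf u)$ is uniformly $\gamma$-Hölder in $\mathbf u$ and Lipschitz in $z$. Assumption $\mathcal C_1$ also holds if $\mathcal D$ does and
$$|C_z^{[jl]}|\lesssim(\langle u_j\rangle\langle u_l\rangle)^{-1/2},\qquad|\partial_zC_z^{[j]}|\lesssim\langle u_j\rangle^{-1/2}.$$
This follows from Taylor's formula with integral remainder and $\langle(1-t)u+tv\rangle\ge(1-t)\langle u\rangle$. The first bound is verified in [9] for the Normal, Student, Clayton and Gumbel copulas.

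The model assumptions of Proposition 3 of [1] are as follows:

- $\alpha(\ell)=O(\ell^{-a})$ for some $a>6$, and the densities behave as in $\mathcal H_2$;
- $C_z(\mathbf u)$ and its first two $z$-derivatives are uniformly continuous near $x$;
- $C_x^{[j]}$ is continuous where $0<u_j<1$;
- $F_{jz}$ and its first two $z$-derivatives, evaluated at $F_{jz}^{-1}(u)$, are continuous in $(z,u)$.

If in addition $n^{13}h^{23}\to\infty$ and $nh^5$ converges, then $\sqrt N(C^\circ-C_x)$ converges weakly to $\widetilde{\mathbb C}_x$ in $\ell^\infty([0,1]^2)$ [1, Section 3.3]. This convergence is used only in the last paragraph of Section 4.

## B Proofs

### B.1 Preliminary bounds

Let $W_t=(X_t,U_{1t},U_{2t})$ have law $P$. Two standard tools are used [5]. One is Rosenthal's inequality. The other is the bound $4\alpha(\ell)$ on the covariance of two variables that are bounded by one and separated in time by $\ell$.

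Let $\xi_t=\xi(W_t,\dots,W_{t+L})$ with $|\xi|\le1$ and $\pi_0=\mathbb P(\xi_0\ne0)$, where $\xi$ and $L$ may depend on $n$. Then
$$\sum_{t=1}^n(\xi_t-\mathrm E\xi_t)\prec(L+1)(\sqrt{n\pi_0}+1).\tag{9}$$
To see this, split the indices into progressions of step $L+\lceil n^\epsilon\rceil$. Within one progression, each mixed moment of even order $p$ differs from its value under independence by $O\{\alpha(\lceil n^\epsilon\rceil)\}$. By $\mathcal H_1$ and Rosenthal's inequality, the centered sum has $p$th moment $O\{(n\pi_0)^{p/2}+1\}$. The inequalities of Minkowski and Markov give (9), simultaneously for polynomially many $\xi$.

Put $\nu=\sum_i\delta_{W_i}-nP$. Consider all boxes $B$ in the coordinates $(X,U_1,U_2)$ or $(X,Y_j)$ whose $X$-side lies in $J$. For all functions $\varphi(X)$ with supremum and total variation $O(1)$,
$$\nu(\varphi\,\mathbb I_B)\prec\sqrt{nP(B)}+1.\tag{10}$$
For $\varphi=1$, bracket $B$ within probability $O(1/n)$ by boxes from a family of polynomial size, and use (9). The general case follows pathwise by integration by parts, so $\varphi$ and $B$ may be random.

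By (10), $M(z)-\mathrm EM(z)\prec k^{-1/2}$, and $\mathrm EM(z)\to f(0)\operatorname{diag}(1,\mathfrak u_1)$ uniformly for $|z|\le2h$. Hence the weights of $\widehat F_{jz}$ are nonnegative, and $M^{-1}$ and $g\,\partial_zM^{-1}$ are bounded. In the same way, $\kappa(z)=K(z/h)(a_0+a_1z/h)$ with $a_0=1/f(0)+o(1)$ and $a_1=o(1)$.

Replacing $Y_j$ by $F_{j0}(Y_j)$ almost surely leaves the estimators unchanged. Make this replacement and drop the index $j$, so that $Y$ has conditional density $p_z$ on $(0,1)$. By $\mathcal H_3$, $\langle v\rangle^{\Lambda|z|}\le p_z(v)\le\langle v\rangle^{-\Lambda|z|}$. For $|z|\lesssim h+g$, this gives $1/2\le p_z\le2$ on $[n^{-3},1-n^{-3}]$. Thus, for intervals $B$ of length $|B|$,
$$|B|/2-1/n\le F_z(B)\lesssim|B|^{1/2},\qquad F_z(B)+|\dot F_z(B)|+|\ddot F_z(B)|\prec|B|+1/n.\tag{11}$$
Dots denote derivatives in $z$, the second one being taken almost everywhere.

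Local linear weights reproduce affine functions. Hence $\mathcal E(z,B)=\widehat F_z(B)-F_z(B)$ equals $\mathbf e^\top M(z)^{-1}V(z,B)$, where
$$V(z,B)=\frac1k\sum_iK(t_i)\mathbf t_i\{\mathbb I(Y_i\in B)-F_z(B)-(X_i-z)\dot F_z(B)\}.$$
Taylor's formula and (11) give $\mathrm EV\prec g^2(|B|+1/n)$, and (10) gives $V-\mathrm EV\prec\sqrt{|B|/k}+1/k$. The vector $g\,\partial_zV$ is a sum of the same form with the kernel differentiated, plus $O(g^2|\ddot F_z(B)|)$. Therefore
$$|V(z,B)|+|\mathcal E(z,B)|+g|\partial_z\mathcal E(z,B)|\prec\rho(|B|).\tag{12}$$

### B.2 Proof of Lemma 1

Adding a point at $z$ adds $k^{-1}K(0)\mathbf e\mathbf e^\top$ to $M(z)$. The Sherman–Morrison formula gives
$$A(z,v)=(1-\varepsilon_z)\widehat F_z\{F_z^{-1}(v)\}+\varepsilon_z,\qquad0\le\varepsilon_z\lesssim1/k.$$
So $A(z,\cdot)$ is nondecreasing. Put $D(z,v)=A(z,v)-v$. By (11) and (12),
$$D(z,v)-D(z,v')\prec\rho(|v-v'|),\qquad D(z,v)\prec\rho(\langle v\rangle),\tag{13}$$
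where the second bound follows by taking $v'\in\{0,1\}$.

Next, with $d=|z-z'|$,
$$D(z,v)-D(z',v)\prec\min(1,d/g)\,\rho(\langle v\rangle)+r'.\tag{14}$$
For $d>g$ this follows from (13). For $d\le g$, put $y=F_z^{-1}(v)$ and $v'=F_{z'}(y)$. Apply (11) and (12) to the shorter of $(0,y]$ and $(y,1)$. This gives $v'-v\prec d\langle v\rangle+1/n$ and $D(z,v)-D(z',v')\prec(d/g)\rho(\langle v\rangle)+1/k$. Now bound $D(z',v')-D(z',v)$ by (13), using $\sqrt{d/k}\le n^{-1/2}$, to obtain (14).

By (13), the jumps of $A(z,\cdot)$ are $O_\prec(1/k)$. Hence
$$Q(z,s)+D\{z,Q(z,s)\}=[s]+O_\prec(1/k).\tag{15}$$
This proves the first assertion.

For the other two, subtract two instances of (15) and use (13) and (14). If $\Delta$ is the absolute difference of the two values of $Q$, this gives the required bound plus $O_\prec\{\rho(\Delta)\}$. The extra term is absorbed, because $\rho(\Delta)\le n^{-c}\Delta+n^c/k$ for every sufficiently small $c>0$. ∎

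### B.3 Proof of Lemma 2

*Step 1: rounding.* Let $\mathcal I_0=\{1,\dots,n\}$. For $\mathcal I\subseteq\mathcal I_0$, let $A_j(z,v;\mathcal I)$ be computed from the observations in $\mathcal I$. Then $\widehat U_{ji}=A_j(X_i,U_{ji};\mathcal I_0\setminus\{i\})$.

Define $A_j^+$ and $A_j^-$ by three modifications of this computation:

1. Round $y=F_{jz}^{-1}(v)$ up, respectively down, to a multiple of $\eta$.
2. Round $z$ to a multiple of $\eta^2$.
3. Round each $K(t_i)t_i^l$, $l=0,1,2$, toward zero to a multiple of $\eta^2$.

Assign the value zero if the resulting matrix is singular.

Let $1\le L\le k^{1/4}$. It is very likely that, for all $\mathcal I$ omitting at most $2L+2$ indices,
$$|A_j^\pm(z,v;\mathcal I)-A_j(z,v^\pm;\mathcal I)|\le\eta,\qquad A_j(z,v;\mathcal I)=A_j(z,v)+O(L/k).\tag{16}$$
Here $v^\pm$ is the value of $F_{jz}$ at the rounded $y$, so $0\le\pm(v^\pm-v)\le1/n$ by (11). Both bounds hold because all the matrices involved have bounded inverses.

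Partition $[-h,h]$ into $m=\lceil h/g\rceil$ cells $S$ of common length $b\asymp\min(g,h)$. Fix a sign and $\mathbf s\in[-1,2]^2$. Put $\mathbf q=\bar{\mathbf Q}(\mathbf s)$ if $g\ge h$, and $\mathbf q=([s_1],[s_2])$ if $g<h$. For $w=(z,\mathbf v)$, define
$$\psi_S(w;\mathcal I)=\kappa(z)\mathbb I_S(z)\big[\mathbb I\{\mathbf A^\pm(w;\mathcal I)\le\mathbf s\}-\mathbb I(\mathbf v\le\mathbf q)\big],$$
$$\Xi_S(\mathcal I)=\sum_{l\in\mathcal I}\psi_S(W_l;\mathcal I\setminus\{l\})-n\int\psi_S(w;\mathcal I)\,P(dw).$$
Write $\Xi_S=\Xi_S(\mathcal I_0)$ and $\Xi=\sum_S\Xi_S$. Steps 2 and 3 show that $\Xi/N$ is negligible, uniformly over $\mathbf s\in\eta\mathbb Z^2\cap[-1,2]^2$.

*Step 2: one cell.* Put $\theta=(b/g)\rho(1)$ and $r''=n^{-1/2}+L/k$. Divide $S$ into $2^l$ equal intervals, and let $\mathbf Q^{(l)}$ equal, on each of them, the value of $\mathbf Q(\cdot,\mathbf s)$ at its left end. Put $\mathbf Q^{(-1)}=\mathbf q$. By Lemma 1, $\mathbf Q^{(l)}-\mathbf Q\prec2^{-l}\theta+r''$.

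The function $\mathbb I(\mathbf v\le\mathbf Q^{(l)})-\mathbb I(\mathbf v\le\mathbf Q^{(l-1)})$ is thus a signed sum of indicators of $O(2^l)$ boxes, each of probability $O_\prec\{b2^{-l}(2^{-l}\theta+r'')\}$. By (10), its $\kappa\nu$-integral is $O_\prec(\sqrt{nb\theta}+2^l+nbr'')$.

Stop when $2^l\asymp1+\sqrt{nb\theta}$. By (16) and Lemma 1, the indicators $\mathbb I(\mathbf A^\pm\le\mathbf s)$ agree with $\mathbb I(\mathbf v\le\mathbf Q^{(l)})$ outside $O(2^l)$ boxes of total probability $O_\prec\{b(2^{-l}\theta+r'')\}$. These boxes are the same for all index sets in (16), and (10) bounds the number of observations in them. Since $nb\lesssim k$, for $\mathcal I$ omitting at most $2L+1$ indices,
$$\Xi_S(\mathcal I)\prec\sqrt{nb\theta}+b\sqrt n+L.\tag{17}$$

Take $L=1$. If $g\ge h$, then $\Xi\prec\sqrt{N\rho(1)}+\sqrt{Nh}+1$, which suffices. If $g<h$, then $\theta\lesssim k^{-1/2}$ and $\Xi\prec Nk^{-3/4}+\sqrt{Nh}$. This suffices when $k\ge N^{0.7}$.

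*Step 3: cancellation between cells.* Suppose that $k<N^{0.7}$. The argument is a recursive moment estimate, a device used for instance in [7].

By linearity, replace $\kappa$ by the nonrandom function $K(z/h)$ or $(z/h)K(z/h)$. Fix an even $p$ and a small $\epsilon>0$, and put
$$L=\lceil n^\epsilon\rceil,\qquad a=Lk^{1/4},\qquad\mathcal I_i=\mathcal I_0\setminus[i-L,i+L]\quad(1\le i\le n).$$
Since $k\le n^{2/3}$, (17) shows that all $|\Xi_S|$ and $|\Xi_S(\mathcal I_i)|$ are very likely at most $a$.

Let $Z_S$ be the sum of $\Xi_{S'}$ over cells at distance more than $2g$ from $S$. Let $Z_{Si}$ be the same sum computed with $\mathcal I_i$. Put
$$\xi_{Si}=\psi_S(W_i;\mathcal I_i)-\int\psi_S(w;\mathcal I_i)\,P(dw).$$
Then
$$\begin{aligned}\Xi^p={}&\sum_S\Xi_S(\Xi^{p-1}-Z_S^{p-1})+\sum_S\Big(\Xi_S-\sum_i\xi_{Si}\Big)Z_S^{p-1}\\&+\sum_{S,i}\xi_{Si}(Z_S^{p-1}-Z_{Si}^{p-1})+\sum_{S,i}\xi_{Si}Z_{Si}^{p-1}.\end{aligned}\tag{18}$$

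Consider the last sum first. Expand $\xi_{Si}Z_{Si}^{p-1}$ and apply Fubini's theorem. This produces products of $p$ factors $\psi_{S'}(w;\mathcal I)$ with $\mathcal I\subseteq\mathcal I_i$, where $w$ is a fixed point, $W_i$, or some $W_l$ with $l\in\mathcal I_i$.

In each factor, $\mathbf A^\pm$ is determined by the rounded coordinates of $w$ and a fixed number of rounded sums. Split each sum into its parts before $i-L$ and after $i+L$. All these quantities take polynomially many values. Enumerating the values writes each product as a sum of $n^{O(1)}$ terms $f_-f_0f_+$. Their bounded factors depend respectively on the observations before $i-L$, on $W_i$, and on those after $i+L$.

The covariance inequality gives $\mathrm E(f_-f_0f_+)=\mathrm E(f_0)\mathrm E(f_-f_+)+O\{\alpha(L)\}$. So $W_i$ can be replaced by an independent copy at cost $n^{O(1)}\alpha(L)$. After this replacement, $\xi_{Si}$ is centered given the observations in $\mathcal I_i$. By $\mathcal H_1$, the last sum in (18) has expectation $o(1)$.

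For the other sums, define three counts:

- $n_i$ is the number of $l\in\mathcal I_0$ with $|l-i|\le L$ and $|X_l|\le3h$;
- $N_1$ is the number of pairs with $0<|l-i|\le L$ and $|X_i|,|X_l|\le3h$;
- $N_2$ is the number of those pairs that also have $|X_i-X_l|\le2g$.

By $\mathcal H_2$ and (9), applied lag by lag, it is very likely that
$$\sum_in_i\lesssim LN,\qquad N_1\lesssim L^3(Nh+1),\qquad N_2\lesssim L^3(Ng+1).$$
An observation affects only the $O(1)$ cells within distance $2g$ of it. Hence $|\Xi-Z_S|\lesssim a$ and $|Z_S-Z_{Si}|\lesssim a\{n_i-\mathbb I(X_i\in S)\}\lesssim aL$. Also $|\xi_{Si}|\lesssim\mathbb I(X_i\in S)+g$. It follows that
$$\sum_S\Big|\Xi_S-\sum_i\xi_{Si}\Big|\lesssim N_2+gLN,\qquad\sum_{S,i}|\xi_{Si}|\,|Z_S-Z_{Si}|\lesssim a(N_1+hLN).$$

All terms of (18) are deterministically bounded by powers of $n$, so exceptional events do not affect expectations. With $\Theta=|\Xi|+aL$,
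$$\mathrm E\,\Xi^p\lesssim\{ma^2+aL^3(Nh+1)\}\,\mathrm E\Theta^{p-2}+L^3(Ng+1)\,\mathrm E\Theta^{p-1}+1.$$
Young's inequality gives
$$\|\Xi\|_p\lesssim L^3\{N^{1/2}k^{-1/4}+(Nhk^{1/4})^{1/2}+Ng+k^{1/4}\}.$$
Here $hk^{1/4}\lesssim N^{-0.075}$ and $Ng=kh\lesssim N^{0.45}$. As $\epsilon$ and $p$ are arbitrary, Markov's inequality and a union bound over the grid prove the claim of Step 1.

*Step 4: conclusion.* For $\mathbf s\in[-\frac12,\frac32]^2$, choose grid points $\mathbf s^\pm$ with $\eta\le\pm(s_j^\pm-s_j)\le2\eta$. By (16),
$$\mathbb I(\mathbf A^+\le\mathbf s^-)\le\mathbb I(\mathbf A\le\mathbf s)\le\mathbb I(\mathbf A^-\le\mathbf s^+).$$
Evaluate at $(W_i;\mathcal I_0\setminus\{i\})$ and sum with the nonnegative weights $\kappa(X_i)/N$.

By the claim of Step 1, each outer sum equals, up to a negligible term, the corresponding $P$-integral plus $N^{-1}\nu\{\kappa\,\mathbb I(\mathbf v\le\mathbf q)\}$. By (16), the integrals lie between the two quantities $\int C_z\{\mathbf Q(z,\mathbf s\pm3\eta)\}\,\omega(dz)$, up to $O(1/n)$. Moreover $\mathbf q-\bar{\mathbf Q}(\mathbf s)\prec\rho(1)$, so (10) allows $\mathbf q$ to be replaced by $\bar{\mathbf Q}(\mathbf s)$. Consequently, up to a negligible term,
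$$|G(\mathbf s)-G^\circ\{\bar{\mathbf Q}(\mathbf s)\}-R(\mathbf s)|\le\sum_j\int\{Q_j(z,s_j+3\eta)-Q_j(z,s_j-3\eta)\}\,\omega(dz).\tag{19}$$

If one coordinate of $\mathbf s$ is $3/2$, then $R=0$, and (19) compares $G_j(s)$ with $G_j^\circ\{\bar Q_j(s)\}$. Use this at $s$ and $s-\eta$, together with (10). It gives $G_j(s)-G_j(s-\eta)\le3T_j(s)$ up to a negligible term. Since $G_j(s_j-\eta)<u_j\le G_j(s_j)$, the bound on $G_j^\circ\{\bar Q_j(s_j)\}-u_j$ follows.

Finally, the jumps of $G_j^\circ$ are $O_\prec(1/N)$ by (10). Inequality (7) then gives the same bound for $G^\circ\{\bar{\mathbf Q}(\mathbf s)\}-C^\circ(\mathbf u)$. Together with (19), this proves the lemma. ∎

### B.4 Proof of Lemma 3

In case (b), $g/h\to\infty$ by (2). In both cases,
$$\sqrt Nr_0\to\infty,\qquad h^2=o(r_0),\qquad k^{-1/2}\le r_0,\qquad r+r'\prec r_0.$$

Take $\mathbf u=(\frac12,\frac12)$. Lemma 2 gives $G_j^\circ(\bar Q_j)=\frac12+o_{\mathbb P}(r_0)$. For fixed $\epsilon>0$, Chebyshev's inequality gives $G_j^\circ(\frac12\pm\epsilon r_0)=\frac12\pm\epsilon r_0+O_{\mathbb P}(N^{-1/2})$. By monotonicity, $\bar Q_j=\frac12+o_{\mathbb P}(r_0)$. Also $\Delta_j\prec r_0$ by (5).

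Now $F_{1z}(\frac12)=\frac12+O(h^2)$, and $\rho(r_0)\le n^{-c}r_0$ for some $c>0$. With $B=(0,\frac12]$, equations (13) and (15) give
$$Q_1(z,s_1)=s_1-\mathcal E(z,B)+o_{\mathbb P}(r_0)$$
uniformly in $z$. Replacing $M$ by $\mathrm EM=\frac12\operatorname{diag}(1,\mathfrak u_1)$ in $\mathcal E$ costs $O_\prec\{k^{-1/2}\rho(1)\}$. Thus
$$Q_1(z,s_1)=s_1-\beta(z)/4-k^{-1/2}\zeta(z)+o_{\mathbb P}(r_0),$$
where
$$\beta(z)=\int K(t)\mu(z+gt)\,dt-\mu(z),\qquad\zeta=2\sqrt k\,\mathbf e^\top(V-\mathrm EV).$$
The variables $\zeta(z)$ are centered and have bounded fourth moments.

In case (a), $\beta=0$. For $t\ne t'$, the pair $(\zeta(ht),\zeta(ht'))$ converges to two independent $N(0,\mathfrak u_2/2)$ variables. Computing means and variances by dominated convergence shows that, in probability, $\int\zeta\,d\omega\to0$ and $\int|\zeta|\,d\omega$ tends to a positive constant.

In case (b), $k^{-1/2}\int|\zeta|\,d\omega=o_{\mathbb P}(r_0)$. Moreover $|\beta''|\le2$ and
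$$\beta'(0)=\int K(t)\mu'(gt)\,dt\ge\Big\{g\int|t|K(t)\,dt-\frac1n\Big\}\varpi_0(1/n)\gtrsim r_0/h.$$

In either case, for some $c>0$, $\int|\Delta_1|\,d\omega/\omega(\mathbb R)\ge3cr_0$ with probability tending to one. With probability tending to one, also $|\bar Q_1-\frac12|\le cr_0$ and $Q_2\in[\frac14,\frac34]$. By (6), Jensen's inequality and the convexity of $\Omega$,
$$R-\int\Delta_1\Delta_2\,d\omega\ge\frac{\omega(\mathbb R)}8\{\Omega(2cr_0)-\Omega(cr_0)\}\ge\frac{\omega(\mathbb R)}8\,\Omega(cr_0).$$
The integral on the left and the terms $T_j$ are $O_\prec(r_0^2)$, whereas $\Omega(cr_0)\gtrsim r_0^{1+\gamma}$ with $\gamma<1$. Lemma 2 completes the proof. ∎

### B.5 Proof of Lemma 4

Here $ng^2\lesssim n^{-0.12}$, $g\le1/k$ and $g/h\le N^{-0.45}$.

*Step 1: coupling two windows.* Fix $z,z'\in[-h,h]$ with $|z-z'|>2g$. Let $Z_t=*$ unless $X_t$ is within $g$ of $z$ or $z'$. Otherwise, let $Z_t$ be a given function of $W_t$ with $n^{O(1)}$ possible values.

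As in [12], make the coordinates independent one at a time. The total variation distance between $(Z_1,\dots,Z_n)$ and its i.i.d. version is then at most
$$\sum_t\sum_{a\ne*}\sum_{\mathbf b}\big|\mathbb P(Z_t=a,Z_{<t}=\mathbf b)-\mathbb P(Z_t=a)\mathbb P(Z_{<t}=\mathbf b)\big|.$$
Fix $t$. By $\mathcal H_2$, the terms in which one of the last $L$ entries of $\mathbf b$ differs from $*$ total $O(Lg^2)$. In the other terms, dropping the constraint on those entries costs $O(Lg^2)$ again. What remains is at most $2\alpha(L)$ for each $a$.

With $L=\lceil n^{0.02}\rceil$, the distance is $O(n^{-0.1})$. The bounds of Sections B.1 and B.2 apply to the i.i.d. version as well.

*Step 2: averages.* Equations (13) and (15) give $Q_j(z,s)-s=-D_j(z,s)+O_\prec(k^{-3/4})$. In $\mathbf e^\top M^{-1}V$, replace $M$ by $\mathrm EM$, drop the term containing $\dot F$, and replace $\mathbb I\{Y_{ji}\le F_{jz}^{-1}(s)\}$ by $\mathbb I(U_{ji}\le s)$. Each change costs $O_\prec(1/k)$. For the last one, only observations with $U_{ji}-s\prec g$ are affected, and (10) applies.

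Hence $\sqrt k\{Q_j(z,s)-s\}=-\zeta_j(z,s)+O_\prec(k^{-1/4})$, where
$$\zeta_j(z,s)=k^{-1/2}\sum_i\mathbf e^\top\{\mathrm EM(z)\}^{-1}\mathbf t_iK(t_i)\{\mathbb I(U_{ji}\le s)-s\}.$$
By (10),
$$\zeta_j\prec1,\qquad\zeta_j(z,s)-\zeta_j(z,s')\prec|s-s'|^{1/2}+k^{-1/2}.\tag{20}$$

Fix $\mathbf s$, and let $\Theta(z)$ be an entry of $\boldsymbol\zeta$ or of $\boldsymbol\zeta\boldsymbol\zeta^\top$. For i.i.d. data, $\mathrm E\boldsymbol\zeta=0$ and $\mathrm E\boldsymbol\zeta\boldsymbol\zeta^\top\to\mathfrak u_2\Sigma(\mathbf s)/f(0)$, uniformly in $z$ and locally uniformly in $\mathbf s$. For such data, also $\operatorname{Cov}\{\Theta(z),\Theta(z')\}=O(1/n)$ when $|z-z'|>2g$.

Apply Step 1 with $Z_t$ recording $X_t$ to precision $\eta^2$ and the two indicators $\mathbb I(U_{jt}\le s_j)$. Since $\Theta\prec1$ and $\Theta$ is polynomially bounded, these moments change by $O(n^{-0.09})$ under dependence. Pairs with $|z-z'|\le2g$ form a fraction $O(g/h)$ of all pairs. Thus, for some $c>0$ and all uniformly bounded nonrandom weights $\varphi$,
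$$\operatorname{Var}\Big\{h^{-1}\int_{-h}^h\varphi(z)\Theta(z)\,dz\Big\}\lesssim n^{-c}.$$
Chebyshev's inequality on a grid of mesh $n^{-c/4}$, together with (20), gives convergence locally uniformly in $\mathbf s$. The measure $\omega$ is a combination of two such weights with coefficients $a_0$ and $a_1$. The first two assertions follow.

*Step 3: near ties.* Drop $j$. Fix a compact interval $I\subset(0,1)$ and a compact interval $I'\subset(0,1)$ containing $I$ in its interior. The integrand of $T(s)$ is $O_\prec(1/k)$, and it vanishes unless $A(z,\cdot)$ takes a value within $4\eta$ of $s$.

Let $\mathcal N(z,z')$ be the event that $A(z,\cdot)$ takes a value in $I'$ within $8\eta$ of a value of $A(z',\cdot)$. Then
$$\sup_{s\in I}\{kT(s)\}^2\prec h^{-2}\int_{-h}^h\!\int_{-h}^h\mathbb I\{\mathcal N(z,z')\}\,dz\,dz'.$$
By Markov's inequality, it suffices to prove $\mathbb P\{\mathcal N(z,z')\}=O(n^{-0.1})$ for $|z-z'|>2g$.

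Apply Step 1 with $Z_t$ recording $(X_t,Y_t)$ to precision $\eta^2$. In the i.i.d. sample, two recorded responses coincide with probability $O(n^2\eta)$, by (11). Otherwise, when the coupling succeeds, the responses in the two windows have the same order in both samples. Corresponding values of $A$ then differ by at most $\eta$. It is therefore enough to treat i.i.d. data, with $10\eta$ in place of $8\eta$ and $I'$ slightly enlarged.

The two nearby values are intercepts of local linear fits at thresholds $Y_l$ and $Y_{l'}$, for some $l,l'$. Choose an interval $\mathcal T\subset(-1,1)$ on which $|K'|$ is bounded away from zero. Very likely, some $i\notin\{l,l'\}$ has $t_i=(X_i-z)/g\in\mathcal T$. Fix $(i,l,l')$ and condition on all observations except the $i$th, assuming that they satisfy the bounds of Section B.1.

The fit at $z'$ does not involve observation $i$. By (12), the fit at $z$ has slope $o(1)$ in the variable $t$. Fix either value $\iota$ of $\mathbb I(Y_i\le Y_l)$. Differentiating the normal equations shows that the intercept $\hat a$ satisfies
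$$\frac{\partial\hat a}{\partial t_i}=\frac{K'(t_i)(\iota-\hat a)+o(1)}{kf(0)}.$$
If $\hat a\in I'$ for some $t_i\in\mathcal T$, this derivative has constant sign and absolute value $\gtrsim1/k$ throughout $\mathcal T$. The values of $t_i$ that produce a near tie thus have measure $O(k\eta)$.

Since $X_i$ has a bounded density on $J$, a union bound over $(i,l,l',\iota)$ gives probability $O(n^4\eta)$, which is more than enough. ∎
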